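\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}
\newcommand{\qk}{\mathbf{k}}
\newcommand{\SU}{\mathsf{SU}(2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Isotropic extensions of strategic games: an axiomatic derivation of the two-player Eisert-Wilkens-Lewenstein scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Our purpose is to derive a quantum game scheme from conditions stated in game-theoretic terms. We consider arbitrary schemes that extend finite games to compact metric strategy sets, with isomorphisms acting by isometries. No Hilbert space, group of moves or linear structure is assumed. We impose three axioms. The classical mixed strategies are present. A relabeling of one player's classical strategies is realized on that player's strategy set. In a game with one winning outcome, a player who is not indifferent has a unique best reply, and equally costly deviations from it are related by a strong automorphism (isotropy). We prove that, for any numbers of players and strategies, every such scheme splits the players into individuals and pairs. The individuals play ordinary mixed strategies. Each pair has a $2\times2$ set of classical profiles and plays the maximally entangled Eisert-Wilkens-Lewenstein game with $\SU$ strategies. Among two-player schemes in which a classical move can be overridden, weaker axioms admit exactly one more solution, an octonionic extension of $2\times4$ games.
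\end{abstract}

\section{Introduction}

A quantum game scheme replaces the strategies of a classical game by a larger set of operations. Meyer \cite{meyer} showed that such operations can defeat an opponent who is confined to classical moves, and the Eisert-Wilkens-Lewenstein (EWL) scheme \cite{ewl} soon became the standard way of quantizing $2\times2$ games. That scheme is assembled from several choices: qubits, a particular entangling gate, a set of unitary strategies and Born's rule. Which of these choices are justified has been debated since the comment \cite{bh}. The usual requirement, made precise by Bleiler \cite{bleiler}, is that the classical game and its mixed strategies can be recovered. Many inequivalent schemes meet it. Fr\k{a}ckiewicz \cite{frac} added that isomorphic classical games should have isomorphic quantum counterparts. He proved that the EWL scheme passes this test with $\SU$ and fails it with the original two-parameter strategies, and he closed by observing that the theory has no formal axioms. The criterion alone does not single out $\SU$, since \cite{three,four} find sets of three and four strategies that satisfy it. These papers, like the studies of entangling gates in \cite{bolonek,ferraris}, start inside the quantum formalism and ask which of its parameters are admissible.

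In this paper we start outside it. A scheme is any continuous rule that turns the players' choices, taken from compact metric spaces, into a lottery over the classical outcomes. We keep Bleiler's condition, and we keep the criterion of \cite{frac} in the form in which it is proved there: relabeling one player's strategies affects only that player. We add one axiom of the same kind. The criterion asks that isomorphisms of the classical subgame extend to the whole game. The new axiom, {\it isotropy}, asks this for the small subgames formed by a best reply and one deviation, in games with a single winning outcome. Classical randomization can be described in a way that satisfies all three axioms, so they do not presuppose any quantum effect.

Theorem~\ref{main} lists all the solutions, under the convention that isomorphisms are isometries. They are products of classical mixed strategies and maximally entangled two-player EWL games. Thus the strategy set $\SU$, Born's rule, maximal entanglement, the number of classical strategies and the restriction of entanglement to disjoint pairs are all consequences. For two players we prove more, provided that some strategy can override a classical move of the opponent. Isotropy is then needed only against classical pure strategies, and the plain form of the criterion leaves just one competitor, built on the octonions (Theorem~\ref{two}). If the convention on isometries is dropped, the three axioms still force the game to be $2\times2$ and the strategy sets to be homeomorphic to $\SU/\{\pm1\}$ (Theorem~\ref{bare}). Isotropy is a real restriction. The partially entangled EWL scheme and the EWL scheme for three or more players do not satisfy it.

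The description of the EWL game by quaternions is due to Landsburg \cite{landsburg}, see also \cite{bk}. Octonions were used in \cite{abk} to rewrite the three-player EWL game, which differs from the octonionic scheme below. Symmetry postulates that lead to quantum state spaces are familiar from reconstructions of quantum theory \cite{hardy,mu,masanes,barnum}, and our argument for Born's rule is an additivity argument of the usual Gleason type. Those reconstructions begin with convex sets of states and measurements, whereas we begin with a game. We know of no earlier characterization of the EWL scheme that does not assume quantum mechanics.

\section{Preliminaries}

This section fixes the notation and states the classical theorems that we use.

\subsection{Strong isomorphism}

A game in strategic form is a triple $\Gamma=(N,(S_i)_{i\in N},(u_i)_{i\in N})$, where $N=\{1,\dots,n\}$ is the set of players, $S_i$ is the strategy set of player $i$, and $u_i$ is a real payoff function on $S=\prod_iS_i$. For a profile $x$ and $I\subseteq N$ we write $x_I$ and $x_{-I}$ for the restrictions of $x$ to $I$ and to its complement.

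\begin{definition}[\cite{ggs}]
A {\it strong isomorphism} from $\Gamma$ to $\Gamma'$ consists of a permutation $\eta$ of $N$ and bijections $\varphi_i\colon S_i\to S'_{\eta(i)}$ such that $u_i(s)=u'_{\eta(i)}(s')$ for all $i$ and $s$, where $s'_{\eta(j)}=\varphi_j(s_j)$. If $\Gamma'=\Gamma$, it is a {\it strong automorphism}.
\end{definition}

\subsection{Extension schemes}

From now on $n\ge2$ and $S_i=\{0,\dots,m_i-1\}$ with $m_i\ge2$. The set of probability distributions on a finite set $A$ is denoted by $\Delta(A)$.

\begin{definition}
A {\it scheme} for $S$ consists of compact metric spaces $D_1,\dots,D_n$ and a continuous map $p=(p_s)_{s\in S}$ from $D=\prod_iD_i$ to $\Delta(S)$. The {\it extension} of a game $\Gamma$ on $S$ is the game with strategy sets $D_i$ and payoffs $\sum_sp_s(x)u_i(s)$.
\end{definition}

Unless stated otherwise, {\it the bijections in a strong isomorphism between extensions are required to be isometries}. Any metric may be chosen, so this only asks that the bijections lie in one compact group of homeomorphisms. For instance, if $D_i$ is a compact subset of a finite-dimensional space, such as a set of quantum channels, then all affine bijections of $D_i$ preserve one Euclidean metric.

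\subsection{Eisert-Wilkens-Lewenstein scheme}

In the EWL scheme each player has two classical strategies and chooses $U_i\in\SU/\{\pm1\}$. The outcome probabilities are
\begin{equation}\label{ewl}
p_s=\left|\langle s|J^\dag(U_1\otimes\dots\otimes U_n)J|0\dots0\rangle\right|^2,\qquad J=\tfrac1{\sqrt2}\left(1+\mathrm{i}\sigma_x^{\otimes n}\right).
\end{equation}
For $n=2$ we recall the quaternionic form \cite{landsburg}. Put $W=\mathrm{diag}(1,\mathrm{i})$, $x=U_1$ and $y=WU_2^TW^\dag$. The vector $J|ab\rangle$ has coefficient matrix $\sigma_x^aW\sigma_x^b/\sqrt2=\sigma_x^a\sigma_y^bW/\sqrt2$, and $(U_1\otimes U_2)J|00\rangle$ has coefficient matrix $xyW/\sqrt2$. Identify $\SU$ with the unit quaternions by $\qi=-\mathrm{i}\sigma_x$, $\qj=-\mathrm{i}\sigma_y$, $\qk=-\mathrm{i}\sigma_z$. Then (\ref{ewl}) becomes
\begin{equation}\label{quat}
p_{ab}(x,y)=\ip{xy}{\qi^a\qj^b}^2,\qquad x,y\in\SU/\{\pm1\}=\mathbb{RP}^3,
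\end{equation}
where $\ip{\cdot}{\cdot}$ is the Euclidean inner product on the quaternions $\mathbb H$.

\subsection{Results from geometry and algebra}

\begin{itemize}
\item[(F1)] (Peter-Weyl.) Every neighborhood of the identity in a compact group contains a closed normal subgroup whose quotient is a Lie group.

\item[(F2)] (Wang \cite{wang}, see also \cite[Section 8.12]{wolf}.) A compact connected Riemannian manifold whose isometry group is transitive on unit tangent vectors is, up to scale, a sphere, a projective space $\mathbb{FP}^d$ with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$, or the octonionic plane.

We call two points {\it antipodal} if their distance equals the diameter. A sphere has no three pairwise antipodal points. In the octonionic plane exactly one point is antipodal to both members of an antipodal pair. In $\mathbb{FP}^d$, scaled to diameter $\pi/2$, the squared cosine of the distance is $|\ip xz|^2$, so antipodal means orthogonal. The isometries of $\mathbb{RP}^d$ are induced by orthogonal matrices.

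\item[(F3)] If $f,g$ are homeomorphisms of $\mathbb{CP}^d$ or $\mathbb{HP}^d$, then one of $f$, $g$, $f^{-1}g$ has a fixed point. Indeed, each multiplies the generator of the cohomology ring by $\pm1$. One of the three signs is $+1$, and that map has Lefschetz number $d+1$.

\item[(F4)] (Hurwitz, see \cite{cs}.) A finite-dimensional real algebra with a unit and a multiplicative Euclidean norm is $\mathbb R$, $\mathbb C$, $\mathbb H$ or the octonions $\mathbb O$. If $w\in\mathbb O$ satisfies $(wx)y=w(xy)$ for all $x,y$, then $w$ is real. For each $A\in\mathsf{SO}(8)$ there are $B,C\in\mathsf{SO}(8)$ with $A(xy)=(Bx)(Cy)$ for all $x,y\in\mathbb O$ (triality).
\end{itemize}

\section{Strong isomorphism in isotropic schemes}

\subsection{Axioms and examples}

For $s\in S$, the {\it elementary game} $\Gamma^s$ pays $i$ to player $i$ at the profile $s$ and pays $0$ elsewhere. Its extension pays $i\,p_s(x)$. We can now state the axioms.

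\begin{itemize}
\item[(A1)] {\it Completeness.} There are maps $c_i\colon\Delta(S_i)\to D_i$ with $p_s(c_1(q_1),\dots,c_n(q_n))=\prod_iq_i(s_i)$ for all $s$ and $q_1,\dots,q_n$. We identify $s_i$ with its point mass and call $c_i(s_i)$ a classical pure strategy.

\item[(A2)] {\it Relabeling.} For each player $i$ and each permutation $\sigma$ of $S_i$ there is an isometry $\varphi$ of $D_i$ with $p_{(\sigma(s_i),s_{-i})}(\varphi(x_i),x_{-i})=p_s(x)$ for all $s$ and $x$.

\item[(A3)] {\it Isotropy.} Let $x_i$ be a best reply to $x_{-i}$ in the extension of an elementary game, and suppose that player $i$'s payoff against $x_{-i}$ is not constant. If $y_i,z_i\in D_i$ earn the same payoff against $x_{-i}$, then some strong automorphism of this extension fixes $x$ and maps $y_i$ to $z_i$.
\end{itemize}

Axiom (A2) is the relation established in \cite{frac} for the scheme (\ref{ewl}). It implies the plain form of the criterion:

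\begin{itemize}
\item[(A2$'$)] If two games on $S$ are related by a strong isomorphism with $\eta=\mathrm{id}$, then their extensions are strongly isomorphic.
\end{itemize}

In (A3), the subgames $\{x_i,y_i\}\times\{x_{-i}\}$ and $\{x_i,z_i\}\times\{x_{-i}\}$ have the same payoffs, and we ask that their identification extend to the whole game. The case $y_i=x_i$ says that the best reply is unique.

The players have different prizes, and $\max p_s=1$ by (A1). Hence an isomorphism between extensions of elementary games cannot renumber the players. In particular, the strong automorphisms of the extension of $\Gamma^s$ form the compact group
\[
H^s=\{h=(h_1,\dots,h_n):\ h_i\text{ is an isometry of }D_i\text{ and }p_s\circ h=p_s\}.
\]

\begin{example}\label{exmixed}
For $m_i=2$, the mixed extension with $D_i=\Delta(S_i)$ satisfies the axioms. Axiom (A3) holds because a player who is not indifferent has no two strategies with the same payoff. For general $m_i$, let $D_i=\mathbb{CP}^{m_i-1}$ and let a unit vector $x_i$ stand for the mixed strategy $a\mapsto|x_i(a)|^2$. This is the mixed extension with redundant copies of strategies. Permutation matrices give (A2), and the unitary matrices that fix one basis vector give (A3).
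\end{example}

\begin{example}\label{exewl}
The scheme (\ref{quat}) satisfies the axioms. For (A1) take $x=\sqrt{q_1(0)}+\sqrt{q_1(1)}\,\qi$ and $y=\sqrt{q_2(0)}+\sqrt{q_2(1)}\,\qj$. For (A2) take $x\mapsto\qi x$ and $y\mapsto y\qj$. For (A3) put $e=\qi^a\qj^b$ and note that $p_{ab}=\ip{x}{e\bar y}^2$. One orthogonal map applied to both $x$ and $e\bar y$ gives an automorphism. The orthogonal maps that fix a vector $z$ are transitive on each level set of $\ip{\cdot}{z}^2$ in $\mathbb{RP}^3$.
\end{example}

\begin{example}\label{exoct}
Let $n=2$ and $\{m_1,m_2\}=\{2,4\}$. Choose an orthonormal basis $(e_s)_{s\in S}$ of $\mathbb O$ and put
\begin{equation}\label{oct}
p_s(x,y)=\ip{xy}{e_s}^2,\qquad x,y\in\mathbb{RP}^7.
\end{equation}
The signs of the $e_s$ do not matter. By triality, therefore, a change of basis amounts to isometries of the two strategy sets. So the scheme is essentially unique and satisfies (A2$'$). Axiom (A3) follows as in Example~\ref{exewl}. To check (A1), say for $m_1=2$, write $\mathbb O=\mathbb H\oplus\ell\mathbb H$, let $(f_b)$ be the standard basis of $\mathbb H$, and put $e_{ab}=\ell^af_b$. Then take $x=\sum_a\sqrt{q_1(a)}\,\ell^a$ and $y=\sum_b\sqrt{q_2(b)}\,f_b$.
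\end{example}

\subsection{Centered functions}

We first examine what isotropy says about one strategy set. The isometry group of a compact metric space $X$ is denoted by $G(X)$. It is compact in the uniform topology.

\begin{definition}
Let $K$ be a closed subgroup of $G(X)$. A continuous function $f\colon X\to\mathbb R$ is {\it centered at $c$ with group $K$} if its range is a nondegenerate interval, $c$ is its only maximizer, and its level sets are exactly the orbits of $K$.
\end{definition}

\begin{lemma}\label{centered}
Let $f$ be centered at $c$ with group $K$, and let $G\supseteq K$ be a closed subgroup of $G(X)$.
\begin{itemize}
\item[(a)] The set $\{f>\min f\}$ is connected and dense. Hence $X$ is connected, and so is $X\setminus\{z\}$ for every minimizer $z$.
\item[(b)] If $G$ fixes $c$, then $G$ preserves $f$. Hence the level sets of any function centered at $c$ are the orbits of the stabilizer of $c$ in $G(X)$.
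\item[(c)] If the orbit $Gc$ is infinite, then $G$ is transitive on $X$.
\item[(d)] If $G(X)$ is transitive, then it is a Lie group, and $X$ with a $G(X)$-invariant Riemannian metric is one of the spaces in (F2). The group $K$ is transitive on the unit sphere of $T_cX$, and $f$ is a strictly decreasing function of the Riemannian distance from $c$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume that $f(X)=[0,1]$. The function $f$ induces a homeomorphism $X/K\to[0,1]$, so it is an open map onto $[0,1]$.

(a) Suppose that $Y=\{f\ge a\}$ is disconnected. Then it has a nonempty subset $A$ that is open and closed in $Y$ and misses $c$. The set $KA$ has the same properties and is a union of level sets. So $f(KA)$ and $f(Y\setminus KA)$ split $[a,1]$ into two nonempty compact sets, which is impossible. Thus $\{f>0\}$ is an increasing union of connected sets. It is dense because $f$ is open.

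For the remaining parts, write the orbit map $X\to X/G$ as $\pi\circ f$. The map $\pi\colon[0,1]\to X/G$ is continuous, open and onto. We claim that
\begin{equation}\label{fold}
\pi(a)=\pi(b)\ \text{ and }\ a<b\quad\Longrightarrow\quad\pi([0,b])=\pi([a,1])=X/G.
\end{equation}
Indeed, the sets $\pi([0,b])=\pi([0,b))$ and $\pi([a,1])=\pi((a,1])$ are both compact and open, and $X/G$ is connected.

(b) If $G$ fixes $c$, then $\pi$ takes the value $\pi(1)$ only at $1$. An equality $\pi(a)=\pi(b)$ with $a<b$ would give $b<1$ and $\pi(1)\in\pi([0,b])$. Hence $\pi$ is injective.

(c) An infinite compact orbit has no isolated points. So $\pi(a)=\pi(1)$ for numbers $a<1$ arbitrarily close to $1$. By (\ref{fold}), every orbit meets $\{f\ge a\}$ for each such $a$. Orbits are closed, so every orbit contains $c$.

(d) By (F1) there is a closed normal subgroup $Z$ of $G(X)$ with Lie quotient such that $|f(zx)-f(x)|<1/2$ for all $z\in Z$ and $x\in X$. Suppose that $Z$ moves $c$. Then (\ref{fold}), applied to the group $ZK$, shows that every $ZK$-orbit meets $\{f>1/2\}$. This fails for the orbit of a zero of $f$. So $Z$ fixes $c$, and being normal in a transitive group it is trivial. Hence $G(X)$ is a Lie group and $X$ is a connected homogeneous manifold of positive dimension. Give it an invariant Riemannian metric.

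Let $v,w\in T_cX$ be unit vectors. The functions $f(\exp rv)$ and $f(\exp rw)$ equal $1$ at $r=0$ and are smaller for small $r>0$. So $f(\exp rv)=f(\exp r'w)$ for some positive $r,r'$ below the injectivity radius. An element of $K$ maps the first point to the second, and therefore it maps $v$ to $w$. Thus (F2) applies, and the $K$-orbits are the spheres about $c$. It follows that $f$ is a continuous injective function of the distance from $c$.
\end{proof}

\subsection{Classification of isotropic schemes}

A {\it slice} of a function $u$ on $D$, for player $i$, is a function of the form $u(\cdot,x_{-i})$ on $D_i$. Given $s\in S$, we abbreviate
\[
u=p_s,\qquad H=H^s,\qquad c_i=c_i(s_i),\qquad c=(c_1,\dots,c_n),\qquad t_i=u(\cdot,c_{-i}).
\]
By (A1) the range of $t_i$ is $[0,1]$, so by (A3) it is centered at $c_i$. Hence $D_i$ is connected. By (A3) again, every nonconstant slice $u(\cdot,x_{-i})$ is centered, and its group is the stabilizer of $x_{-i}$ in $H$, acting on $D_i$.

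The point $c_i$ is a zero of the function $t_i$ that belongs to a profile $(s_i',s_{-i})$ with $s'_i\ne s_i$. So $D_i\setminus\{c_i\}$ is connected by Lemma~\ref{centered}(a). If the group of a centered function fixes $c_i$, then $\{c_i\}$ is a level set, and we conclude that
\begin{equation}\label{extreme}
\text{a centered function on $D_i$ whose group fixes $c_i$ has its maximum or its minimum at $c_i$.}
\end{equation}

The next lemma shows that the players fall into independent blocks.

\begin{lemma}\label{blocks}
Assume (A1) and (A3), and fix $s$. There are a partition of $N$ into blocks $B$ and continuous functions $u_B\ge0$ with $u_B(c_B)=1$ and $u(x)=\prod_Bu_B(x_B)$. If $|B|\ge2$ and $j\in B$, then $G(D_j)$ is transitive, and every slice of $u_B$ for player $j$ has the form $t_j\circ g$ with $g\in G(D_j)$.
\end{lemma}

\begin{proof}
For $I\subseteq N$ let $D_I=\prod_{j\in I}D_j$, and let $H_I$ be the stabilizer of $c_I$ in $H$. Put $K=H_N$. It is the group of each $t_i$. Choose a maximal set $I$, possibly empty, such that $H$ is transitive on $D_I$, and let $R=N\setminus I$. For $i\in R$ the group $H_I$ is not transitive on $D_i$. So the orbit $H_Ic_i$ is finite by Lemma~\ref{centered}(c).

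\medskip\noindent{\it Step 1.} We prove that
\begin{equation}\label{normal}
u(c_I,x_R)=\prod_{i\in R}t_i(x_i).
\end{equation}
For $a\in[0,1]$ let $\gamma_j(a)$ be the image in $D_j$ of some mixed strategy that gives probability $a$ to $s_j$. Then $\gamma_j(1)=c_j$ and $u(\gamma_1(a_1),\dots,\gamma_n(a_n))=\prod_ja_j$. For a profile $x$ define $x^\circ$ by $x_j^\circ=\gamma_j(t_j(x_j))$. For $R'\subseteq R$ let
\[
U(R')=\{x\in D:\ t_j(x_j)>0\text{ for }j\in R',\ \ x_j=c_j\text{ for }j\notin R'\}.
\]
This set is connected by Lemma~\ref{centered}(a). We show by induction on $|R'|$ that each $x\in U(R')$ is mapped to $x^\circ$ by an element of $H_I$. This is trivial for $R'=\emptyset$. Assume it for $R'$, and let $i\in R\setminus R'$.

For $x\in U(R')$ put $f_x=u(\cdot,x_{-i})$. The slice $f_{x^\circ}$ is nonconstant along $\gamma_i$, so $f_x$ is nonconstant by the induction hypothesis. It is therefore centered at a point $\beta(x)$, and its group $L_x$ lies in $H_I$. Being a unique maximizer, $\beta(x)$ depends continuously on $x$. Hence the set $\{x\in U(R'):\beta(x)=c_i\}$ is closed, and it contains $c$.

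This set is also open. Let $x$ be close to one of its points. Each element of $L_x$ fixes $\beta(x)$, so it moves $c_i$ by at most twice the distance from $c_i$ to $\beta(x)$. Since $H_Ic_i$ is finite, $L_x$ fixes $c_i$. By continuity $c_i$ is not a minimizer of $f_x$, so (\ref{extreme}) gives $\beta(x)=c_i$. We conclude that $\beta=c_i$ throughout $U(R')$. By Lemma~\ref{centered}(b), the orbits of each $L_x$ on $D_i$ are the level sets of $t_i$.

Now let $y\in U(R'\cup\{i\})$ and $x=(c_i,y_{-i})$. Take $h\in H_I$ with $hx=x^\circ$. Its component $h_i$ fixes $c_i$, so it preserves $t_i$. Thus $hy=(h_iy_i,x^\circ_{-i})$ with $t_i(h_iy_i)=t_i(y_i)$, and an element of $L_{x^\circ}$ maps this profile to $y^\circ$. The induction is complete. Formula (\ref{normal}) follows on $U(R)$, and then everywhere by density.

\medskip\noindent{\it Step 2.} By (\ref{normal}), $c$ is the only profile with $x_I=c_I$ and $u(x)=1$. Hence $H_I=K$. Since $H$ is transitive on $D_I$, the set $\{u=1\}$ is the graph of an $H$-equivariant map $\mu=(\mu_i)_{i\in R}\colon D_I\to D_R$. This map is continuous because its graph is compact.

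Fix $j\in I$. The group $L=H_{I\setminus\{j\}}$ is transitive on $D_j$, and the maps $\nu_i=\mu_i(\cdot,c_{I\setminus\{j\}})\colon D_j\to D_i$ are $L$-equivariant. We claim that exactly one of them is nonconstant. At least one is, because $t_j$ has a unique maximizer.

If $\nu_i$ is nonconstant, its image $Lc_i$ is connected and hence infinite. So $L$ is transitive on $D_i$, and Lemma~\ref{centered}(d) applies to both $D_j$ and $D_i$. An equivariant map between homogeneous spaces of a compact Lie group is a submersion. The group $K$ acts irreducibly on $T_{c_j}D_j$, so the differential of $\nu_i$ is an isomorphism of $K$-modules $T_{c_j}D_j\to T_{c_i}D_i$.

Suppose that $\nu_k$ is also nonconstant, with $k\neq i$. Take a short vector $v\ne0$ in $T_{c_k}D_k$, and let $x=(\exp v,c_{-k})$. By (\ref{normal}), the slice $u(\cdot,x_{-i})$ is a positive multiple of $t_i$. Its group lies in $H_I=K$ and fixes $v$. As the two tangent spaces are isomorphic $K$-modules, this group fixes a nonzero vector of $T_{c_i}D_i$. But it is transitive on the unit sphere there, by Lemma~\ref{centered}(d). This contradiction proves the claim. We denote by $r(j)\in R$ the player with nonconstant $\nu_i$.

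\medskip\noindent{\it Step 3.} For $i\in R$ define the block $B_i=\{i\}\cup r^{-1}(i)$. If $r(j)\ne i$, a change of $x_j$ alone does not change $\mu_i(x_I)$. This holds at $x_I=c_I$ by Step 2, and at every $x_I$ by equivariance. So $\mu_i(x_I)$ depends only on the strategies of the players in $r^{-1}(i)$.

Given $x\in D$, take $h\in H$ with $(hx)_I=c_I$. Then $h_i\mu_i(x_I)=c_i$ for $i\in R$, and (\ref{normal}) gives
\[
u(x)=\prod_{i\in R}t_i(h_ix_i).
\]
By Lemma~\ref{centered}(b), the $i$th factor has the same value for every isometry $h_i$ that maps $\mu_i(x_I)$ to $c_i$. So it is a function $u_B(x_B)$ of the block $B=B_i$ alone. It is $H$-invariant by construction. Also $u_B(c_B)=1$, and hence $u_B(x_B)=u(x_B,c_{-B})$ is continuous.

Finally let $|B|\ge2$ and $j\in B$. We have seen that $H$ is transitive on $D_j$. It is also transitive on $D_{B\setminus\{j\}}$. For $j=i$ this is because $B\setminus\{i\}\subseteq I$. For $j\ne i$ it is because $H_{I\setminus\{j\}}$ is transitive on $D_i$. So every slice of $u_B$ for player $j$ differs from $u_B(\cdot,c_{B\setminus\{j\}})=t_j$ by an isometry.
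\end{proof}

It remains to identify the blocks with more than one player. We call a scheme {\it full} if every group $G(D_j)$ is transitive and every slice of every $p_s$ is centered and has range $[0,1]$.

\begin{lemma}\label{full}
A full scheme has $|S|=4$ or $|S|=8$. If $|S|=4$, it is the scheme (\ref{quat}), up to homeomorphisms of the strategy sets. If $|S|=8$, it violates (A2), and for $n=2$ it is the scheme (\ref{oct}) in the same sense.
\end{lemma}

\begin{proof}
Fix a player $j$ and a profile $x_{-j}$. By Lemma~\ref{centered}(d), the slice $p_s(\cdot,x_{-j})$ is a strictly decreasing function of the distance from a point $z_s$. It equals $1$ at $z_s$ and vanishes exactly at the points antipodal to $z_s$. The probabilities sum to $1$, so the points $z_s$ are pairwise antipodal. There are at least four of them, so $D_j=\mathbb{FP}^d$ with $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$. The lines $z_s$ span $\mathbb F^{d+1}$, since otherwise all the $p_s$ would vanish at one point. Thus $d+1=|S|$.

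Write $p_s=g_s(|\ip{x_j}{z_s}|^2)$, with $g_s$ continuous and $g_s(0)=0$. Then $\sum_sg_s(a_s)=1$ for every $a\in\Delta(S)$. Distributions with two nonzero entries give $g_s(a)=1-g_{s'}(1-a)$ for $s\ne s'$, so all the $g_s$ equal one function $g$. Distributions with three nonzero entries give $g(a)+g(b)=g(a+b)$. Hence $g(a)=a$, which is Born's rule.

Now fix arbitrary strategies of the players $3,\dots,n$, and write $x,y$ for those of players $1$ and $2$. We have
\[
p_s(x,y)=|\ip{x}{z_s(y)}|^2=|\ip{y}{w_s(x)}|^2 .
\]
The maps $z_s$ and $w_s$ are mutually inverse, because both describe the set $\{p_s=1\}$. Substituting $x=z_s(y')$ gives $|\ip{z_s(y')}{z_s(y)}|^2=|\ip{y}{y'}|^2$. So $z_s$ is a Riemannian isometry from $D_2$ onto $D_1$. For $s\ne s'$ the map $z_s^{-1}z_{s'}$ has no fixed point. Applying (F3) to three outcomes, we obtain $\mathbb F=\mathbb R$.

Each $z_s$ is therefore given by an orthogonal matrix $A_s$. The bilinear map $\alpha(x,y)=(\ip{x}{A_sy})_{s\in S}\in\mathbb R^S$ satisfies $|\alpha(x,y)|=|x||y|$. Let $(e_s)$ be the standard basis of $\mathbb R^S$, and write $0$ for the profile $(0,\dots,0)$. Choose unit vectors $x^0,y^0$ with $\alpha(x^0,y^0)=e_0$. We identify the two vector spaces with $\mathbb R^S$ through the isometries $\alpha(\cdot,y^0)$ and $\alpha(x^0,\cdot)$. Then $\alpha$ is a multiplication on $\mathbb R^S$ with unit $e_0$ and multiplicative norm, and $p_s=\ip{xy}{e_s}^2$. By (F4) the algebra is $\mathbb H$ or $\mathbb O$.

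In the first case $|S|=4$, so $n=m_1=m_2=2$. An automorphism of $\mathbb H$ maps $e_{10},e_{01},e_{11}$ to $\qi,\qj,\pm\qk$, which gives (\ref{quat}).

In the second case $|S|=8$, and for $n=2$ we have (\ref{oct}). Suppose that (A2) holds for player $1$ and a permutation $\sigma$ with $\sigma(0)\ne0$. The isometry $\varphi$ is given by an orthogonal matrix $\Phi$. Two real bilinear forms with equal squares agree up to sign. So $(\Phi x)y=P(xy)$ for a linear map $P$ with $Pe_s=\pm e_{(\sigma(s_1),s_{-1})}$. Setting $y=1$ gives $\Phi=P$. Setting $x=1$ then gives $Py=wy$, where $w=Pe_0$ is not real. Hence $(wx)y=w(xy)$ for all $x,y\in\mathbb O$, contrary to (F4).
\end{proof}

We are ready for the general result.

\begin{theorem}\label{main}
Let a scheme for $n\ge2$ players, with $m_i\ge2$ classical strategies each, satisfy (A1), (A2) and (A3). Then $N$ splits into blocks of one or two players, and
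\[
p_s(x)=\prod_Bp^B_{s_B}(x_B).
\]
If $B=\{i\}$, then $p^B$ maps $D_i$ onto $\Delta(S_i)$, so that player $i$ simply chooses a mixed strategy. If $B=\{i,j\}$, then $m_i=m_j=2$, and there are homeomorphisms of $D_i$ and $D_j$ onto $\SU/\{\pm1\}$ that turn $p^B$ into the maximally entangled EWL scheme (\ref{ewl}) for two players.

Conversely, every partition into individuals and pairs, in which the paired players have two strategies, arises from a scheme satisfying the axioms.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{blocks} to the profile $s=0$. For $a\in S_i$ let $\varphi_i^a$ be an isometry given by (A2) for the transposition of $0$ and $a$, with $\varphi^0_i=\mathrm{id}$. Then
\[
p_s(x)=p_0(\varphi_1^{s_1}x_1,\dots,\varphi_n^{s_n}x_n)=\prod_Bp^B_{s_B}(x_B),\qquad\text{where}\quad p^B_{s_B}(x_B)=u_B\big((\varphi_i^{s_i}x_i)_{i\in B}\big).
\]
Summing over $s$ shows that the sums $\sum_{s_B}p^B_{s_B}(x_B)$ have product $1$. They depend on disjoint sets of variables, so each is constant. At the profile $c$ we have $p^B_{s_B}(c_B)=p_{(s_B,0)}(c)$, so each constant is $1$.

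Thus $p^B$ is the marginal of $p$ on $\prod_{i\in B}S_i$, and it inherits (A1) and (A2). For $B=\{i\}$ it is onto by (A1). For $|B|\ge2$ it is a full scheme by Lemma~\ref{blocks}, and by Lemma~\ref{full} it is the scheme (\ref{quat}).

For the converse, take the product of the schemes in Examples~\ref{exmixed} and~\ref{exewl}. Axioms (A1) and (A2) are immediate. A slice of the product is a constant multiple of a slice of one factor. An automorphism of that factor, extended by the identity, is an automorphism of the product. This gives (A3).
\end{proof}

The criterion of \cite{frac} also covers isomorphisms that renumber the players. With this addition the pairs survive only in two-player games.

\begin{corollary}
Let $n\ge3$ and $m_i=2$ for all $i$. Suppose that a scheme satisfies (A1)--(A3), and that any two strongly isomorphic games on $S$ have strongly isomorphic extensions. Then every player simply chooses a mixed strategy.
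\end{corollary}

\begin{proof}
Suppose that $\{1,2\}$ is a block. Let $\Gamma$ pay $s_2$ to player $1$, let $\Gamma'$ pay $s_3$ to player $1$, and let all other payoffs be zero. These games are isomorphic, and an isomorphism of their extensions must fix player $1$. But this player's payoff depends on $x_1$ in the first extension and not in the second.
\end{proof}

\subsection{Two players under weaker assumptions}

We say that a two-player scheme satisfying (A1) is {\it overriding} if there are $x\in D_1$, $a\in S_1$ and distinct $b,b'\in S_2$ with $p_{ab'}(x,c_2(b))>0$, or if the same holds with the players exchanged. In a scheme that is not overriding, every strategy acts against a classical pure strategy as an ordinary mixed strategy does.

\begin{theorem}\label{two}
Let an overriding two-player scheme satisfy (A1) and (A2$'$). Assume (A3) only when the opponent's strategy $x_{-i}$ is a classical pure strategy. Then, up to homeomorphisms of the strategy sets, it is either the EWL scheme (\ref{quat}) for $2\times2$ games or the octonionic scheme (\ref{oct}) with $\{m_1,m_2\}=\{2,4\}$. Only the first satisfies (A2).
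\end{theorem}

\begin{proof}
By symmetry we may assume that $p_{ab'}(x,c_2(b))>0$ with $b\ne b'$. We use the earlier abbreviations for $s=(a,b')$. The slices $t_1$ and $t_2$ are centered. The slice $u(\cdot,c_2(b))$ is nonconstant and vanishes at all the classical mixed strategies of player $1$. By (A3) these strategies lie in one $H$-orbit. So $Hc_1$ is infinite, and $H$ is transitive on $D_1$ by Lemma~\ref{centered}(c). Every slice for player $2$ then differs from $t_2$ by an isometry. Hence the set $\{u=1\}$ is the orbit $Hc$ and is the graph of a map $D_1\to D_2$. This map is injective, because the graph is an orbit and only $c_1$ is mapped to $c_2$. So $Hc_2$ is infinite, and $H$ is transitive on $D_2$ as well. Every slice for player $1$ then differs from $t_1$ by an isometry.

By (A2$'$), each $p_{s'}$ is obtained from $u$ by a pair of isometries. The scheme is therefore full, and Lemma~\ref{full} applies.
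\end{proof}

Next we drop the convention on isometries and use strong isomorphisms exactly as they are defined in \cite{frac}.

\begin{theorem}\label{bare}
Let an overriding two-player scheme satisfy (A1), (A2) and (A3), with arbitrary bijections in place of isometries. Then $m_1=m_2=2$, and both strategy sets are homeomorphic to $\SU/\{\pm1\}$.
\end{theorem}

\begin{proof}
Choose $s$ and $u=p_s$ as in the previous proof, and name the strategies so that $s=(0,0)$. Consider the continuous pseudometrics
\[
\rho_1(x,x')=\max_y|u(x,y)-u(x',y)|,\qquad\rho_2(y,y')=\max_x|u(x,y)-u(x,y')|,
\]
and let $X_1,X_2$ be the resulting compact metric spaces. A pair of bijections that preserves $u$ induces isometries of $X_1$ and $X_2$. So the first paragraph of the previous proof applies to $u$ on $X_1\times X_2$, with $H$ the group of pairs of isometries that preserve $u$.

It follows that $H$ is transitive on each $X_i$, that no slice is constant, and that $\{u=1\}$ is the graph of an equivariant homeomorphism $X_1\to X_2$. In particular every strategy is a best reply. Best replies are unique by (A3), so the quotient maps $D_i\to X_i$ are homeomorphisms. We identify both strategy sets with one space $X$ by means of the graph. By Lemma~\ref{centered}(d), $X$ is one of the spaces in (F2), and $u(x,y)$ is a strictly decreasing function of the distance that vanishes exactly for antipodal pairs.

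If $m_i\ge3$, the bijection that (A2) assigns to the transposition of $1$ and $2$ preserves $u$. It is then the identity, which contradicts (A1). So $m_1=m_2=2$, and (A2) gives bijections $\varphi,\psi$ with $p_{ab}(x,y)=u(\varphi^ax,\psi^by)$. They are continuous, since for example $\rho_1(\varphi x,\varphi x')=\max_y|p_{10}(x,y)-p_{10}(x',y)|$. Hence they are homeomorphisms, and
\begin{equation}\label{sum}
u(x,y)+u(x,\psi y)+u(\varphi x,y)+u(\varphi x,\psi y)=1.
\end{equation}
Setting $y=x$ shows that $x$, $\varphi x$ and $\psi x$ are pairwise antipodal. So $X$ is not a sphere, and by (F3) it is not a complex or quaternionic projective space.

Fix $y$ and put $F(x)=u(x,y)+u(x,\psi y)$. By (\ref{sum}), $\varphi$ maps $\{F=0\}$ homeomorphically onto $\{F=1\}$. The first set consists of the points antipodal to both $y$ and $\psi y$. The second contains the two points $y$ and $\psi y$. This excludes the octonionic plane and $\mathbb{RP}^2$. So $X=\mathbb{RP}^d$ with $d\ge3$, and $\{F=0\}$ is a copy of $\mathbb{RP}^{d-2}$.

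Write $F(x)=g(\ip xy^2)+g(\ip x{\psi y}^2)$ with $g$ strictly increasing. On the projective line through $y$ and $\psi y$, the bound $F\le1$ reads $g(a)+g(1-a)\le1$. Hence $F<1$ off this line. So $\mathbb{RP}^{d-2}$ embeds in a circle, and $d=3$.
\end{proof}

\subsection{The role of the assumptions}

Example~\ref{exoct} shows that (A2) cannot be replaced by (A2$'$) in Theorem~\ref{main}. The following examples do the same for the other assumptions.

\begin{example}
The scheme (\ref{ewl}) with $n\ge3$ satisfies (A1) and (A2) \cite{frac}. If player $1$ uses $\mathrm{i}\sigma_z$ and the others use the identity, the outcome is $(1,\dots,1)$. So one player overrides all the others, which no scheme in Theorem~\ref{main} allows.

The two-player scheme with the gate $\exp(\mathrm{i}\gamma\,\sigma_x\otimes\sigma_x/2)$, $0<\gamma<\pi/2$, also satisfies (A1) and (A2). Against the identity, $\mathrm{i}\sigma_z$ gives the outcome $(1,1)$ with probability $\sin^2\gamma>0$. No strategy gives it with certainty, because player $1$ cannot change the reduced state of the second qubit. So this scheme is not on the list either. Both schemes therefore violate (A3).
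\end{example}

\begin{example}
Restrict (\ref{quat}) to the four strategies $1,\qi,\qj,\qk$. This scheme contains the classical pure strategies and satisfies (A2) and (A3). So the mixed strategies in (A1) are needed.
\end{example}

\begin{example}
Let the players move twice in turn, so that $p_{ab}=\ip{x_1y_1x_2y_2}{\qi^a\qj^b}^2$, where player $1$ chooses $(x_1,x_2)$ and player $2$ chooses $(y_1,y_2)$. Axioms (A1) and (A2) hold, using the outer factors. Automorphisms are obtained by inserting $g^{-1}g$ between neighboring factors and by rotating the product about $\qi^a\qj^b$. Those that fix one player's strategy are transitive on the other's level sets. So (A3) holds except that the best reply need not be fixed.

This scheme is overriding, and it does not reduce to (\ref{quat}). The strategies $(1,1)$ and $(g,g^{-1})$ both give the outcome $(0,0)$ with certainty against $(1,1)$, but in general they differ against $(y,y^{-1})$.
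\end{example}

\begin{example}
For a unit quaternion $x$ put $\theta(x)=\ip{\bar x\qj x}{\qi}^2$ and $T(x)=\exp(\theta(x)\qj)\,x$. The function $\theta$ is unchanged when $x$ is multiplied on the left by $\qi$ or by $\exp(a\qj)$ with $a$ real. So $T$ is a homeomorphism of $\mathbb{RP}^3$. Define
\[
p_{0b}(x,y)=\ip{xy}{\qj^b}^2,\qquad p_{1b}(x,y)=\ip{T(x)y}{\qi\qj^b}^2.
\]
These numbers sum to $1$, because left multiplication by $\exp(a\qj)$ preserves the plane spanned by $\qi$ and $\qk$. Axiom (A1) holds since $\theta=0$ on the span of $1$ and $\qi$. With arbitrary bijections allowed, (A2) holds with $x\mapsto\qi T(x)$ and $y\mapsto y\qj$, and (A3) is inherited from (\ref{quat}).

In (\ref{quat}), if $p_s(x',y)=1$ then $p_s(x,y)=\ip x{x'}^2$, whatever $s$ is. Here, for $x=1$ and $x'=(1+\qk)/\sqrt2$, the corresponding value is $1/2$ for $s=(0,0)$ and $(\cos^21)/2$ for $s=(1,0)$. So the assumptions of Theorem~\ref{bare} determine the strategy sets but not the outcome function.
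\end{example}

\section{Conclusions}

The isomorphism criterion was introduced as a test that a given quantum scheme may pass or fail. Together with completeness and isotropy, and with isomorphisms acting by isometries, it determines the scheme. The only alternative to ordinary randomization is then for two players with two strategies each to play the maximally entangled EWL game with $\SU$. The proofs also show where this structure comes from. Isotropy turns the strategy sets of linked players into projective spaces, and the normalization of probabilities gives Born's rule. Two players acting on the same outcome then produce a normed algebra. Finally, relabeling one player at a time forces that algebra to be associative.

The result also sets a limit. Under these axioms a player with three or more classical strategies gains nothing beyond mixed strategies, and no three players can be linked. A scheme that achieves either of these things must give up one of the axioms. It would be interesting to find a weaker form of isotropy that still allows a classification and that admits partial entanglement and the multi-player EWL scheme.

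\end{document}
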